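# The Joint Weak Maximum Principle for Nonsmooth Mixed Constraints Is Not a Borel Condition

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the weak maximum principle of de Pinho and Silva, in which the dynamics and the mixed constraints stand under a single Clarke subdifferential. We fix a rest point of a Lipschitz system with constraints $\varphi_j(t,x)\le u$ and consider the set of linear costs for which multipliers exist. This set is analytic, and it is closed if at most one of the data functions is nonsmooth. Two nonsmooth functions already produce the worst case. For each $k$, one linear system with two rational piecewise linear constraints yields every analytic subset of $[0,1]^k$ as a section. For another such system, existence of multipliers for rational costs is $\Sigma^1_1$-complete. With Lipschitz instead of piecewise linear constraints, all these sections occur while the process is the unique global minimizer and the extended velocity sets are convex. Hence no Borel or coanalytic hypothesis characterizes the minimizers at which the principle holds. One constraint suffices if the dynamics may be nonsmooth.

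## I. INTRODUCTION

When mixed constraints $g\le0$ are nonsmooth, a multiplier rule may subdifferentiate the dynamics $f$ and each constraint separately, or it may subdifferentiate the whole function $p\cdot f+r\cdot g$. The second, *joint* form is sharper, since it retains cancellations between the terms.

De Pinho and Silva [1] state a weak maximum principle in joint form under a convexity hypothesis on an extended velocity set; see also [2]. For a single constraint they replace convexity by an interiority hypothesis, and they leave its removal in general to future work. Clarke and de Pinho [3] later obtained conditions without convexity in terms of the normal cone to the constraint set. Li and Ye [4] weakened the constraint qualifications and gave explicit multipliers for Lipschitz inequalities.

We ask whether some hypothesis could describe exactly the minimizers at which the joint form holds. We show that no Borel or coanalytic one can, even on a segment of linear costs for a fixed system with convex extended velocity sets. The costs on the segment that admit multipliers can form an arbitrary analytic set. The empty set is included, so the two theorems of [1] do not hold as stated. Regarded as a test on processes that need not be optimal, the joint form is equally complicated for rational piecewise linear data.

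The closest lower bounds we know concern reachability and stability. Time-bounded reachability is undecidable for certain hybrid automata [5], as is stability of constrained linear predictive control [6]. Systems with piecewise constant derivatives recognize arithmetical and hyperarithmetical sets [7], [8]. Our $\Sigma^1_1$ bound lies above both hierarchies, and concerns the first order conditions of a Lipschitz problem.

We borrow four devices: performing infinitely many steps in finite time [5], [7], coding $G_\delta$ sets by recurrence [9], using recurrence to obtain $\Sigma^1_1$-hardness [10], and the classical nonclosedness caused by chattering [11]. We combine them with two constructions. The first realizes any finite union of polytopes as the adjoint inclusion of a problem with two mixed constraints. The second makes the reference process optimal without changing its costates.

Our problems have the form

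$$
(P)\qquad
\begin{cases}
\text{Minimize } c\cdot x(1)\ \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t),v(t))&\text{a.e. }t\in[0,1],\\
0\ge g_j(t,x(t),u(t)):=\varphi_j(t,x(t))-u(t)&\text{a.e.},\ j=1,\dots,m,\\
v(t)\in B\ \text{ a.e.},\qquad x(0)=0 .
\end{cases}
$$

Here $x\in\mathbb R^n$, $u$ is scalar and $B$ is the closed Euclidean unit ball. The functions $f,\varphi_1,\dots,\varphi_m$, together called the *system*, are globally Lipschitz in all arguments and vanish when $(x,u,v)=0$. Admissible processes consist of an absolutely continuous $x$ and measurable $u,v$ obeying the constraints. The reference process is always the zero process.

## II. PRELIMINARIES

We write $\operatorname{co}\partial$ for Clarke's subdifferential [12]. It has closed graph. The subdifferential of a sum is contained in the sum of the subdifferentials, with equality if all terms but one are $C^1$. For a sum of functions of separate variables it is the product of the subdifferentials. In particular,

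$$
\operatorname{co}\partial\Big(\sum_i b_i|y_i|\Big)(0)=\prod_i\big[-|b_i|,|b_i|\big].
$$

We put $s^\pm=\max\{0,\pm s\}$. A *polyhedral set* means a finite union of bounded convex polytopes with rational vertices.

A subset of a Polish space $X$ is *analytic* if it is the projection of a Borel subset of $X\times Z$ for some Polish space $Z$. It is *coanalytic* if its complement is analytic. We use the following facts [13, §§14, 29, 35].

- **(D1)** Analytic sets are preserved by continuous images and preimages, and by countable unions and intersections. Every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times\{0,1\}^{\mathbb N}$.
- **(D2)** A set that is both analytic and coanalytic is Borel. Some analytic subsets of $[0,1]$ are not Borel. Every uncountable analytic set contains a Cantor set.
- **(D3)** There are disjoint coanalytic subsets of $[0,1]$ that no Borel set separates.

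A set $A\subset\mathbb N$ is $\Sigma^1_1$ if there is a decidable predicate $T$ such that $N\in A$ exactly when some sequence of natural numbers $(n_i)$ satisfies $T(N,n_1,\dots,n_i)$ for all $i\ge1$. It is $\Sigma^1_1$-*complete* if, moreover, every $\Sigma^1_1$ set is its preimage under a computable map. Such sets exist and are not hyperarithmetical [14, Ch. 16].

## III. AUXILIARY RESULTS

Let $H(t,x,p,r,u,v)=p\cdot f(t,x,u,v)+r\cdot g(t,x,u)$. At the zero process every mixed constraint is active and $v=0$ is interior to $B$. The conclusions (7)–(11) of [1] therefore ask for $p\in W^{1,1}$, $r\in L^1$ and $\lambda\ge0$ such that

$$
\|p\|_\infty+\lambda>0,\qquad p(1)=-\lambda c,\qquad r(t)\le0\ \text{ a.e.},\tag{1}
$$

$$
(-\dot p(t),0,0)\in\operatorname{co}\partial_{x,u,v}H(t,0,p(t),r(t),0,0)\ \text{ a.e.}\tag{2}
$$

Let $\mathcal E$ be the set of $c\in\mathbb R^n$ for which (1)–(2) can be satisfied. The *separated* rule replaces (2) by the weaker inclusion

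$$
(-\dot p,0,0)\in\operatorname{co}\partial_{x,u,v}(p\cdot f)+\sum_j r_j\operatorname{co}\partial_{x,u,v}g_j .\tag{3}
$$

If $L$ is a Lipschitz constant for the data, the $u$ and $x$ components of (3) give

$$
\sum_j|r_j|\le L|p|,\qquad|\dot p|\le(L+L^2)|p| .\tag{4}
$$

By Gronwall's inequality, $\lambda=0$ would force $p\equiv0$. We therefore take $\lambda=1$ throughout.

**Proposition 3.1:** The set $\mathcal E$ is analytic. The set of costs satisfying the separated rule is closed. In particular, $\mathcal E$ is closed if all but at most one of $f,\varphi_1,\dots,\varphi_m$ are $C^1$ in $(x,u,v)$.

*Proof.* By the sum rule, the right side of (2) is Lipschitz in $(p,r)$ for the Hausdorff distance. Passing to a.e. convergent subsequences shows that the pairs $(p,r)$ with $r\le0$ satisfying (2) form a closed subset of $W^{1,1}\times L^1$. Its image under $(p,r)\mapsto-p(1)$ is $\mathcal E$.

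Now let $c_i\to c$, with multipliers $(p_i,r_i)$ for the separated rule. By (4), along a subsequence $p_i\to p$ uniformly and $(\dot p_i,r_i)\to(\dot p,r)$ weakly$^*$ in $L^\infty$. Express (3) by support function inequalities in a countable dense set of directions. Since $r\le0$, each inequality is linear in $(\dot p,r)$ with bounded measurable coefficients, apart from one term that is Lipschitz in $p$. Each therefore passes to the limit. Under the last hypothesis, (2) and (3) coincide. ∎

Our examples with two constraints have state $x=(x_0,y)\in\mathbb R\times\mathbb R^{n-1}$ and constant linear dynamics:

$$
(Q)\qquad \dot x_0=e\cdot y+u,\qquad\dot y=Fy+Gv,\qquad\varphi_1(t,y)\le u,\quad\varphi_2(t,y)\le u .
$$

We use costs $c=(1,\hat c)$ and write $\mathcal E_1=\{\hat c:(1,\hat c)\in\mathcal E\}$.

**Proposition 3.2:** For a system $(Q)$ and a cost $(1,\hat c)$, the costates satisfying (1)–(2) are exactly the arcs $p=(-1,\hat p)$ for which there is a measurable $\nu:[0,1]\to[0,1]$ with

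$$
\begin{gathered}
\hat p(1)=-\hat c,\qquad G^T\hat p=0,\\
\dot{\hat p}+F^T\hat p-e\in\operatorname{co}\partial_y\big[(1-\nu)\varphi_1+\nu\varphi_2\big](t,0)\ \text{ a.e.}
\end{gathered}\tag{5}
$$

*Proof.* Since $H$ does not depend on $x_0$, the first component of $p$ is the constant $-1$. The $u$ component of (2) gives $r_1+r_2=-1$, so $r=-(1-\nu,\nu)$ with $\nu\in[0,1]$. The $v$ and $y$ components are the conditions in (5). These steps are reversible, because $H$ is a function of $y$ plus a linear function of $(u,v)$. ∎

The next lemma provides a monotone function whose oscillations no slow arc can follow.

**Lemma 3.3:** For each $L>0$ there are $\kappa>0$ and a Lipschitz function $\Omega:[0,1]\times\mathbb R\to\mathbb R$ with the following properties.

(a) $\Omega(t,\cdot)$ is nondecreasing, vanishes on $(-\infty,0]$, and is constant on each interval $[3^i,2\cdot3^i]$, $i\in\mathbb Z$.

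(b) If $\phi$ is $L$-Lipschitz, $\rho$ is $1$-Lipschitz and $\rho(0)=0$, then

$$
\int_0^1|\phi(t)-\Omega(t,\rho(t))|\,dt\ge\kappa\int_0^1\rho^+(t)\,dt .
$$

*Proof.* Put $\eta=1/(3(L+16))$. Define

$$
\Omega(t,\rho)=3^i\Big(2+\cos\frac{6\pi t}{\eta\,3^i}\Big)\qquad\text{for }\rho\in[3^i,2\cdot3^i].
$$

Interpolate linearly in $\rho$ on $[2\cdot3^i,3^{i+1}]$, and set $\Omega=0$ for $\rho\le0$. The slopes in $\rho$ lie in $[0,8]$, and those in $t$ are bounded by $6\pi/\eta$. This proves (a).

Let $\Delta(t)=\phi(t)-\Omega(t,\rho(t))$. It has Lipschitz constant $L'=L+8+6\pi/\eta$. Suppose that $\bar\rho=\rho(\bar t)\in[3^i,3^{i+1})$, and put $I=[\bar t-\eta\bar\rho,\bar t]$. Since $\bar\rho\le\bar t$, we have $I\subset[0,1]$. Also $|\rho-\bar\rho|\le\eta\bar\rho$ on $I$.

The interval $I$ contains a full period of the cosine of index $i+1$. Choose $t',t''\in I$ where that cosine equals $1$ and $-1$, respectively. The cosine of index $i$ has three times the frequency, so it takes the same values there. Hence $\Omega(t',\bar\rho)-\Omega(t'',\bar\rho)\ge2\cdot3^i\ge2\bar\rho/3$, and

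$$
|\Delta(t')-\Delta(t'')|\ge\tfrac23\bar\rho-(L+16)\eta\bar\rho=\tfrac13\bar\rho .
$$

Thus $|\Delta|\ge\bar\rho/6$ somewhere in $I$, and $|\Delta|\ge\bar\rho/12$ on a subinterval of length $\bar\rho/(12L')$. Since $\int_I\rho\le2\eta\bar\rho^2$, we obtain $\int_I|\Delta|\ge\kappa\int_I\rho$ with $\kappa=1/(288\eta L')$.

Repeat the argument at the left end of $I$, and continue. The successive endpoints stay in one component of $\{\rho>0\}$ and converge to a zero of $\rho$, which is the left end of that component. Sum over these intervals, let $\bar t$ tend to the right end of the component, and sum over components. This proves (b). ∎

## IV. MAIN RESULTS

### A. Hypotheses

For a tube of radius $\delta$ about the reference process, the assumptions of [1] are as follows.

- **(H1)** $f$ and $g$ are measurable in $t$ and Lipschitz in $(x,u,v)$ with integrable rank.
- **(H2)** The endpoint set is closed and the cost is locally Lipschitz.
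- **(H3)** $f$ and $g$ are integrable along the reference process.
- **(H4)** There are $K_1>0$ and a measurable unit vector $h(t)$ whose inner product with the control part of every Clarke subgradient of every $g_j$ in the tube is at least $K_1$.
- **(H5)** The control set has Borel graph, and its intersection with the tube is closed.
- **(CC)** With $g^+=\max\{0,g_1,\dots,g_m\}$, the following set is convex:
$$
\{(f(t,x,u,v),\,g^+(t,x,u)+s):\ |u|\le\delta,\ v\in B\cap\delta B,\ s\ge0\}.
$$

Every problem $(P)$ satisfies H1–H5 for all $\delta>0$, with $h=(-1,0)$ and $K_1=1$. Every system $(Q)$ also satisfies CC for all $\delta$, because $f$ is affine and $g^+$ is convex in the controls.

### B. The costs that admit multipliers

Call a system *$k$-universal* if there is an injective affine map $\hat c:\mathbb R^k\times\mathbb R\to\mathbb R^{n-1}$ with this property: for every analytic set $A\subset[0,1]^k$ there is $\tau\in[0,1]$ such that

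$$
\{a\in[0,1]^k:\ \hat c(a,\tau)\in\mathcal E_1\}=A .\tag{6}
$$

By Proposition 3.1, only analytic sets can occur in (6), and a universal system needs at least two nonsmooth functions.

**Theorem 4.1:** Consider systems $(Q)$ with rational $e,F,G$ and with $\varphi_j(y)=\sum_ib_{ji}|y_i|$, where $b_{ji}\in\mathbb Q$.

(a) For every $k\ge1$, one of these systems is $k$-universal.

(b) For one of these systems, $\mathcal E_1\cap\mathbb Q^{n-1}$ is $\Sigma^1_1$-complete.

Theorem 4.1 makes no assertion about optimality. The next theorem does, at the price of constraints that are Lipschitz but not piecewise linear.

**Theorem 4.2:** For every $k\ge1$ there is a $k$-universal system $(Q)$ for which the zero process is the unique global minimizer for every cost $(1,\hat c(a,\tau))$ with $(a,\tau)\in[0,1]^{k+1}$.

For $k=1$, one can also choose $\tau$ so that costates exist for every $a\in[0,1]$, but no Borel map $[0,1]\to C([0,1];\mathbb R^n)$ selects one for each $a$.

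Taking $A=\emptyset$ contradicts [1, Theorem 4.1]. The proof sketched there takes limits of multipliers, an operation that (2) need not survive. Taking $A$ non-Borel restricts every possible correction.

**Corollary 4.3:** There are a system $(Q)$ and a segment $\mathcal I$ of costs, for each of which the zero process is the unique global minimizer, such that:

(a) If $\mathcal H\subset\mathcal I\cap\mathcal E$ is Borel, or merely coanalytic, then $(\mathcal I\cap\mathcal E)\setminus\mathcal H$ contains a Cantor set.

(b) There is no Polish space $Z$ with a Borel set $\mathcal B\subset\mathcal I\times Z$ such that $c\in\mathcal I$ lacks multipliers exactly when $(c,z)\in\mathcal B$ for some $z\in Z$.

*Proof.* Apply Theorem 4.2 with $k=1$ and a non-Borel analytic set $A$. By D2, $\mathcal I\cap\mathcal E$ is not coanalytic, which is (b). The difference in (a) is analytic. If it were countable, its union with $\mathcal H$ would be coanalytic. So it is uncountable, and D2 applies. ∎

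Part (a) covers every sufficient condition of the form "all trajectories, or all variations, have a given Borel property". Each such condition misses a continuum of problems for which the principle is true. Part (b) excludes a theorem of the alternative. The absence of multipliers cannot be characterized by the existence of a descent direction, or of any other certificate in a Polish space whose verification is Borel.

### C. A single mixed constraint

For $m=1$, [1, Theorem 4.2] replaces CC by the following assumption.

- **(INT)** For each $|x|\le\delta$, some control in the tube satisfies $g<0$.

If $m=1$ and $f$ is smooth, then $\mathcal E$ is closed by Proposition 3.1. With nonsmooth $f$, one constraint is as difficult as two.

**Theorem 4.4:** Every system $(Q)$ has a companion system $(P)$ with $m=1$ that satisfies H1–H5, CC and INT for all $\delta>0$. For every cost $(1,\hat c)$ the two systems have the same costates. If zero is the unique global minimizer for $(Q)$ with this cost, it is so for the companion. The companion of a system in Theorem 4.1 is autonomous and piecewise linear with rational coefficients.

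Thus the conclusions of Theorems 4.1 and 4.2 and of Corollary 4.3 carry over to one constraint with nonsmooth dynamics.

## V. PROOF OF THEOREM 4.4

Choose a rational $\Lambda$ larger than the Lipschitz constant of $\varphi_2-\varphi_1$. The companion is

$$
\dot x_0=e\cdot y+\varphi_1(t,y)+\Lambda u^+,\qquad\dot y=Fy+Gv,\qquad g=\frac{\varphi_2-\varphi_1}{\Lambda}-u .
$$

**Step 1: Hypotheses.** Replacing $u$ by $u^+$ preserves $f$ and does not increase $g^+$. In CC we may therefore restrict $u$ to $[0,\delta]$, where $f$ is affine and $g^+$ is convex in the controls. This gives CC. The control $(\delta,0)$ gives INT.

**Step 2: Costates.** As before, $p=(-1,\hat p)$. The Hamiltonian is a sum of functions of $y$, $u$ and $v$ separately. The $u$ component of (2) reads $0\in-\Lambda[0,1]-r$, that is, $r=-\Lambda\nu$ with $\nu\in[0,1]$. The nonsmooth part in $y$ is then $-(1-\nu)\varphi_1-\nu\varphi_2$. The remaining conditions are exactly (5).

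**Step 3: Optimality.** Let $(x,u,v)$ be admissible for the companion, with nonpositive cost. Put $\tilde u=\varphi_1+\Lambda u^+\ge\max\{\varphi_1,\varphi_2\}$. Then $(x,\tilde u,v)$ is admissible for $(Q)$ and has the same cost, so it is the zero process. Hence $u^+=0$, while the constraint gives $u\ge0$. ∎

## VI. PROOF OF THE MAIN RESULTS

Steps 1–4 prove Theorem 4.1, and Steps 5–6 prove Theorem 4.2.

Write $\varepsilon(\omega)$ for the last coordinate of $\omega\in\mathbb R^D$. Let $R\subset[0,1]^D\times[0,1]^D$ be a nonempty polyhedral set. A *positive chain* for $R$ is an infinite sequence $\omega_0,\omega_1,\dots$ with

$$
(\omega_i,\omega_{i+1})\in R\quad\text{and}\quad\varepsilon(\omega_i)>0\qquad\text{for all }i .
$$

**Step 1: Coding analytic sets by chains.** We construct one relation $R$, with $D=k+4$, that has the following property. For each analytic $A\subset[0,1]^k$ there is $\tau\in[0,1]$ such that a positive chain starts at $(a,\tau,1,1,1)$ exactly when $a\in A$.

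Identify the alphabet $\{1,\dots,J\}$, where $J=2^{k+1}$, with $\{0,1\}^k\times\{0,1\}$. Each letter $j$ then carries a vector $\operatorname{dig}(j)\in\{0,1\}^k$ and an auxiliary bit. For an infinite word $\sigma$, put

$$
\operatorname{val}(\sigma)=\sum_{i\ge1}2^{-i}\operatorname{dig}(\sigma_i).
$$

Applying D1 to the set of binary expansions of points of $A$ gives a $G_\delta$ set $\Gamma$ of infinite words with $\operatorname{val}(\Gamma)=A$.

Write $\Gamma=\bigcap_lO_l$, where the $O_l$ are open and decreasing and $O_0$ is the whole space. The *rank* of a finite word is the largest $l$, not exceeding its length, such that all its infinite extensions lie in $O_l$. Along an infinite word the rank is nondecreasing, and it is unbounded exactly when the word lies in $\Gamma$.

Call a nonempty finite word *marked* if it has length one, or if deleting its last letter lowers its rank. Then $\sigma\in\Gamma$ exactly when infinitely many prefixes of $\sigma$ are marked.

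Number the finite words bijectively: the empty word has number $0$, and appending $j$ to word $N$ gives word $JN+j$. Put $d_N=1$ if word $N$ is marked, and $d_N=0$ otherwise. Define

$$
\tau_N=\sum_{l\ge1}2d_{N+l}3^{-l},\qquad\tau=\tau_0 .
$$

We say that $\tau'\in[0,1]$ arises from $\tau$ by *removing the digits* $d'_1,\dots,d'_j\in\{0,1\}$ if

$$
\tau'=3^j\tau-2\sum_{l=1}^jd'_l3^{j-l}.
$$

Applied to $\tau_N$, this forces $d'_l=d_{N+l}$ and $\tau'=\tau_{N+j}$. Indeed, any other digits would change $\tau'$ by a nonzero even integer.

Write $\omega=(a,\tau,\mu_1,\mu_2,\varepsilon)$. Let $R$ consist of the pairs $(\omega,\omega')$ in the cube that obey one of the following rules.

- **(T1)** $\mu_1'=2\mu_1$, $\mu_2'=2^{-J}\mu_2$, $a'=a$ and $\varepsilon'=\varepsilon$, and $J-1$ digits are removed from $\tau$.
- **(T2)** For some letter $j$: $\mu_1=1$, $\mu_1'=2^{-j}\mu_2$, $\mu_2'=1$ and $a'=2a-\operatorname{dig}(j)$, and $j$ digits are removed from $\tau$. If the last removed digit is $0$, then $\varepsilon'=2\varepsilon$. Otherwise $\varepsilon'$ is free.

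There are finitely many choices of letters and digits, so $R$ is polyhedral. It does not depend on $A$.

Suppose that $(\tau,\mu_1,\mu_2)=(\tau_N,2^{-N},1)$, as holds initially with $N=0$. The next $N$ moves must be of type T1, and they lead to $(\tau_{JN},1,2^{-JN})$. The move after that must be of type T2. It chooses a letter $j$ and restores the initial form with $JN+j$ in place of $N$. Its last removed digit is $d_{JN+j}$.

An infinite chain therefore spells an infinite word $\sigma$. After $i$ letters its first block equals

$$
2^i\Big(a-\sum_{l\le i}2^{-l}\operatorname{dig}(\sigma_l)\Big).
$$

This stays in $[0,1]^k$ for all $i$ exactly when $a=\operatorname{val}(\sigma)$.

The coordinate $\varepsilon$ doubles at each unmarked prefix and can be reset at each marked one, including the first. It can stay in $(0,1]$ exactly when infinitely many prefixes are marked: at each reset, choose it small enough to last until the next. Thus a positive chain exists exactly when $a\in\operatorname{val}(\Gamma)=A$.

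**Step 2: Running a chain in unit time.** Let $R$ be any relation as above. We construct a polyhedral set $S\subset[-2,2]^{2d}$, with $d=6D+4$, and an injective rational affine map $\iota:\mathbb R^D\to\mathbb R^d$. They will have the property that a positive chain starts at $\omega\in[0,1]^D$ exactly when

$$
(q(t),\dot q(t))\in S\ \text{ a.e. on }[0,1],\qquad q(0)=\iota(\omega)\tag{7}
$$

has an absolutely continuous solution.

The vector $q$ consists of a scalar $\zeta$ and three blocks $(\eta_j,X_j,Y_j)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$, indexed modulo $3$. Let $R_0=R_1$ be the diagonal of $[0,1]^D$, and let $R_2=R$. Within the box, define $S$ by two requirements.

- **(S1)** $|\dot\zeta|=1$, and for every $j$ we have $\eta_j\ge0$ and $(X_j,Y_j)\in\eta_jR_j$.
- **(S2)** For some $j$, called a *mode*,
$$
\begin{gathered}
\eta_{j+2}=0,\qquad(\dot\eta_j,\dot\eta_{j+1},\dot\eta_{j+2})=(-2,1,0),\\
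\dot Y_j+2\dot X_{j+1}=0,\qquad|\zeta|\le\varepsilon(Y_j+2X_{j+1}).
\end{gathered}
$$

The cone over a polytope is defined by linear inequalities, so $S$ is polyhedral. Let $\iota(\omega)$ have block $0$ equal to $(1,\omega,\omega)$ and all other entries zero. Put $t_i=1-2^{-i}$.

Let $q$ solve (7). By continuity, the conditions on the blocks in S1 hold at every time. Suppose that at $t_i$ we have $\eta_j=2^{-i}$ for $j\equiv i$, and that the other two $\eta$'s vanish. This is true for $i=0$.

While $\eta_j>0$, mode $j+1$ is impossible. In modes $j$ and $j+2$ the derivative $\dot\eta_{j+2}$ is $0$ and $-2$, respectively. Since $\eta_{j+2}$ starts at zero and stays nonnegative, mode $j+2$ occurs only on a null set. Mode $j$ therefore holds a.e. until $\eta_j$ vanishes. This happens at $t_{i+1}$, where $\eta_{j+1}=2^{-i-1}$. By induction, the supposition holds for all $i$.

Define $(\omega_i,\omega_i')=2^i(X_j,Y_j)(t_i)\in R_j$, where $j\equiv i$. The function $Y_j+2X_{j+1}$ is constant on $[t_i,t_{i+1}]$. Its values at the two ends are $2^{-i}\omega_i'$ and $2^{-i}\omega_{i+1}$, so $\omega_i'=\omega_{i+1}$.

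If $\varepsilon(\omega_{i+1})=0$, then $\zeta$ vanishes on this interval, contradicting $|\dot\zeta|=1$. Hence $(\omega_i)$ is a positive chain for $R$ starting at $\omega$, with every term written three times.

Conversely, take such a tripled chain. At $t_i$, give block $j\equiv i$ the value $2^{-i}(1,\omega_i,\omega_{i+1})$ and the other blocks the value zero. Interpolate linearly between these times. On $[t_i,t_{i+1}]$, let $\zeta$ be a sawtooth with slopes $\pm1$ that vanishes at both ends and has height at most $2^{-i}\varepsilon(\omega_{i+1})$. With $q(1)=0$, this is a Lipschitz solution of (7).

**Step 3: Realizing $S$ as an adjoint inclusion.** Reverse time, and write

$$
S'=\{(q,-q'):(q,q')\in S\}=\Pi_0\cup\dots\cup\Pi_M,\qquad M\ge1,
$$

where the $\Pi_j$ are rational polytopes. Being bounded, $\Pi_j$ is defined by finitely many inequalities $|\ell(\chi)|\le1$, $\ell\in\mathcal L_j$, with $\ell$ rational and affine. To see this, add a redundant opposite bound to each defining inequality and rescale. Choose an integer $K_0$ such that $|\ell|\le K_0-1$ on $[-2,2]^{2d}$ for all these $\ell$.

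For $\chi\in\mathbb R^{2d}$ and $\nu\in[0,1]$, consider the inequalities

$$
\begin{aligned}
|\chi_i|&\le2&&(1\le i\le2d),\\
\tfrac12&\le|M\nu-j-\tfrac12|&&(0\le j<M),\\
|\ell(\chi)|&\le|1+K_0(M\nu-j)|&&(0\le j\le M,\ \ell\in\mathcal L_j).
\end{aligned}\tag{8}
$$

The second line says that $M\nu$ is an integer $j_0$. In the third line, the inequalities with $j\ne j_0$ then hold throughout the box, and those with $j=j_0$ say that $\chi\in\Pi_{j_0}$. Thus (8) holds for some $\nu$ exactly when $\chi\in S'$. Taking the least possible $j_0$ makes $\nu$ a Borel function of $\chi$.

Every inequality in (8) compares the absolute value of an affine function of $\chi=(q,q')$ with that of an affine function of $\nu$. We can therefore write (8), with rational data, as

$$
\big|(F_0^Tq-G_0^Tq'-e_0)_i\big|\le|\alpha_i+\beta_i\nu|,\qquad i=1,\dots,d' .\tag{9}
$$

Take $y=(z,s)\in\mathbb R^d\times\mathbb R^{d'}$ and define a system $(Q)$ by

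$$
\begin{gathered}
\dot x_0=e_0\cdot s+u,\qquad\dot z=F_0s+G_0v,\qquad\dot s=v,\\
\varphi_1=\Phi,\qquad\varphi_2=\Phi+\Psi,\\
\Phi=2\sum_i|z_i|+\sum_i\alpha_i|s_i|,\qquad\Psi=\sum_i\beta_i|s_i| .
\end{gathered}\tag{10}
$$

To a vector $\bar q\in\mathbb R^d$ assign the cost

$$
x_0(1)-\bar q\cdot\big(z(1)-G_0s(1)\big).\tag{11}
$$

In (5), the condition $G^T\hat p=0$ says that $\hat p=(q,-G_0^Tq)$ for some arc $q$. The terminal condition becomes $q(1)=\bar q$. The subdifferential of $\Phi+\nu\Psi$ at zero is a box. Its $s$ rows give (9) with $q'=\dot q$. Its $z$ rows give $|\dot q_i|\le2$, which (9) already contains.

Hence the costates correspond exactly to the solutions of

$$
(q,\dot q)\in S'\ \text{ a.e.},\qquad q(1)=\bar q .
$$

These are the time reversals of the solutions in Step 2. With $R$ from Step 1 and $\bar q=\iota(a,\tau,1,1,1)$, formula (11) defines an injective affine map $\hat c(a,\tau)$ satisfying (6). This proves Theorem 4.1(a).

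**Step 4: Rational costs.** Let $A\subset\mathbb N$ be $\Sigma^1_1$-complete, with decidable predicate $T$. Counter machines compute all computable functions [15]. There is therefore a nondeterministic counter machine which, on input $N$, starts at a marked instruction and repeats the following cycle:

1. Guess a number by incrementing a counter until choosing to stop.
2. Append the number to the stored list and evaluate $T$.
3. Return to the marked instruction if $T$ holds, and block otherwise.

Some run visits the marked instruction infinitely often exactly when $N\in A$.

Represent the current instruction by a rational label in $[0,1]$, and each counter value $l$ by $2^{-l}$. Incrementing and decrementing become halving and doubling. A zero test distinguishes the value $1$ from the interval $[0,\frac12]$. Add a last coordinate $\varepsilon$, initially $1$, which is reset freely at the marked instruction and doubles at all others.

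The resulting transition relation is polyhedral. A positive chain starts at the code of $N$ exactly when $N\in A$. Steps 2 and 3 now give a fixed system and a computable reduction of $A$ to $\mathcal E_1\cap\mathbb Q^{n-1}$.

It remains to check that this set is $\Sigma^1_1$. Fix a rational $\hat c$, and determine $\hat p$ from $\dot{\hat p}$ by $\hat p(1)=-\hat c$. Condition (5) is the vanishing of

$$
\int_0^1\Big(|G^T\hat p|_1+\sum_i\big(|(\dot{\hat p}+F^T\hat p-e)_i|-|(1-\nu)b_{1i}+\nu b_{2i}|\big)^+\Big)dt .
$$

This functional is continuous in $(\dot{\hat p},\nu)\in L^1$, and it can be evaluated exactly on rational step functions. It has a zero with $0\le\nu\le1$ exactly when there is a sequence of rational step pairs, with $0\le\nu\le1$, whose $i$th term has value at most $2^{-i}$ and lies within $2^{-i}$ of the next term in $L^1$. This is a $\Sigma^1_1$ statement, which proves Theorem 4.1(b).

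**Step 5: Making the zero process optimal.** Add to (10) two scalar states $\rho,\theta$, whose derivatives are two new components of $v$. Keep the cost (11), and continue to write $y=(z,s)$.

Take $\Omega$ and $\kappa$ from Lemma 3.3 with $L=1+\sum_i|\beta_i|$. Choose $M_1\ge1$ such that

$$
e_0\cdot s-\bar q\cdot F_0s+\Phi(y)\ge-(M_1-1)|y|\qquad\text{for all }y\text{ and all }\bar q\in[0,1]^d .\tag{12}
$$

Put $K=1+(M_1+1)/\kappa$ and

$$
\tilde\Phi=\Phi(y)+M_1(|y|-\rho)^++\theta^-,\qquad\tilde\Psi=\Psi(y)+\theta-\Omega(t,\rho).
$$

The new constraint functions are $\varphi_1=\tilde\Phi-K\tilde\Psi$ and $\varphi_2=\tilde\Phi+K\tilde\Psi$. They are globally Lipschitz and vanish at the zero state. Their convex combinations are the functions $\tilde\Phi+\nu\tilde\Psi$ with $|\nu|\le K$.

We first show that the costates are unchanged, apart from two zero components. The condition $G^T\hat p=0$ makes the costates of $\rho$ and $\theta$ vanish. It therefore suffices to prove, for every $t$, that

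$$
(\chi,0,0)\in\operatorname{co}\partial_{y,\rho,\theta}(\tilde\Phi+\nu\tilde\Psi)(t,0)
\iff
\nu\in[0,1]\ \text{ and }\ \chi\in\operatorname{co}\partial(\Phi+\nu\Psi)(0).\tag{13}
$$

Assume the left side and apply the sum rule. The $\theta$ component gives $0\in[-1,0]+\nu$, so $\nu\in[0,1]$. The term $M_1(|y|-\rho)^+$ contributes a vector $(\chi',-\mu,0)$ with $|\chi'|\le\mu$. The $\rho$ component gives $0=-\mu-\nu\Omega'$ for a subgradient $\Omega'$ of $\Omega(t,\cdot)$ at zero, and $\Omega'\ge0$ by monotonicity. Hence $\mu=0$ and $\chi'=0$. This gives the right side.

Now assume the right side. Near the point $(y,\rho,\theta)=(0,\frac32\,3^i,0)$, Lemma 3.3(a) shows that

$$
\tilde\Phi+\nu\tilde\Psi=(\Phi+\nu\Psi)(y)+\theta^-+\nu\theta+\text{const}.
$$

Its subdifferential at that point contains $(\chi,0,0)$. Let $i\to-\infty$ and use the closed graph property. This proves (13), so the new system is $k$-universal.

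We turn to optimality. For $(a,\tau)\in[0,1]^{k+1}$ the vector $\bar q$ lies in $[0,1]^d$. Along any admissible process,

$$
u\ge\tilde\Phi+K|\tilde\Psi|,\qquad z(1)-G_0s(1)=\int_0^1F_0s\,dt .
$$

Since $|v|\le1$, the arc $\rho$ is $1$-Lipschitz and $\Psi(y)+\theta$ is $L$-Lipschitz. By (12) and Lemma 3.3(b), the cost is at least

$$
\begin{aligned}
\int_0^1\big(|y|-M_1\rho+K|\tilde\Psi|\big)\,dt
&\ge\int_0^1\big(|y|-M_1\rho+(M_1+1)\rho^++|\tilde\Psi|\big)\,dt\\
&\ge\int_0^1\big(|y|+|\rho|+|\tilde\Psi|\big)\,dt .
\end{aligned}
$$

A nonpositive cost therefore forces $y=0$ and $\rho=0$, and then $\theta=0$ and $v=0$. The constraints now give $u\ge0$, and the cost equals $\int_0^1u\,dt$. Hence $u=0$ and $x_0=0$. The zero process is the unique global minimizer.

**Step 6: No Borel selection.** Let $k=1$. Taking complements in D3 gives analytic sets $A_0,A_1$ that cover $[0,1]$ and admit no Borel set $U$ with $U\subset A_0$ and $[0,1]\setminus U\subset A_1$.

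For $i=0,1$, choose a $G_\delta$ set $\Gamma_i$ of words with $\operatorname{val}(\Gamma_i)=A_i$. By shifting the auxiliary bits, we may assume that the first auxiliary bit equals $i$ throughout $\Gamma_i$. Construct $\tau$ from $\Gamma=\Gamma_0\cup\Gamma_1$ as in Step 1. Costates then exist for every $a\in[0,1]$.

By Steps 2, 3 and 5, each costate $p$ determines a positive chain, and hence a word $\sigma\in\Gamma$ with $\operatorname{val}(\sigma)=a$. The state after the first move of that chain is $8X_0(t_3)$, and its coordinate $\mu_1$ equals $2^{-\sigma_1}$. After time reversal, $\sigma_1$ can thus be read from a fixed coordinate of $p(1/8)$.

Suppose that $a\mapsto p_a$ were a Borel selection of costates. The set $U$ of those $a$ whose word has first auxiliary bit $0$ would be Borel. It would satisfy $U\subset A_0$ and $[0,1]\setminus U\subset A_1$, a contradiction. This proves Theorem 4.2. ∎
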